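# RELAXATION METHODS FOR CONVEX PROBLEMS WITH PERSISTENT ERRORS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Schechter [16, Theorem 7.1] proved that block relaxation converges in every free ordering, that is, whenever each unknown is corrected infinitely often. His function $G$ is of class $C^2$, with a positive definite Hessian and a bounded level set. The relaxation parameters are bounded away from zero, and every correction is computed exactly. We show here that freely ordered relaxation is stable under errors which need not be summable in any sense. This holds for every convex $C^1$ function with bounded level sets, and the lower bound on the parameters is replaced by the divergence of their sum for each unknown.

Under a descent condition implied by Schechter's, small errors keep the iterates bounded and leave them eventually near the set of minimizers (Theorem 6.1). The permitted size of the errors does not depend on the ordering. If the errors also tend to zero, however slowly and even only on average, the iterates approach that set (Theorem 6.2). For disjoint blocks and a unique minimizer we obtain conditions which are necessary and sufficient for convergence.

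When $G$ is uniformly convex and has a Lipschitz gradient, there is an explicit estimate for errors of any size. Its constant is exponential in the number of blocks, and an example shows that exponential growth is unavoidable. We also treat slightly nonsymmetric systems and random errors.

The theory of free orderings goes back to Ostrowski [13]. Nonlinear versions later than [16] include those of Brewster and Kannan [6] and Kiwiel [8], and a divergence condition like ours is used for projection methods in [1]. The usual proofs rest on a quantity which decreases at each step, and this is lost when there are errors. A step may then increase $G$, and arbitrarily many such steps may pass before a neglected unknown is corrected. Our main device is a substitute for $G$, the maximum of its suitably shifted partial minima.

The closest results on errors which we know concern linear problems. Stability of desynchronized linear iterations under persistent perturbations is studied in [3], and nonsymmetric matrices in [9]. Related bounds for unrestricted products of affine or linear projections are found in [2], [11], [4], [7], and with summable perturbations in [14, Theorem 3]. We therefore claim no novelty for stability as such when $G$ is quadratic. The induction over subfamilies used in this literature is the ancestor of our hierarchy of partial minima.

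For nonlinear systems with random errors, Tsitsiklis [17] allows free orderings but requires a contraction in a maximum norm or an order preserving map. Borkar [5] and Yu, Wan and Sutton [19] allow general systems, but their convergence theorems have every unknown corrected a positive fraction of the time. Section 7 needs neither restriction for convex minimization.

## 2. Definitions

Throughout, $G\in C^1(R^n)$ is convex, $r=\operatorname{grad}G$, and

$$
D(b)=\{u\mid G(u)\le b\}\quad\text{is bounded for every } b. \tag{2.1}
$$

By convexity, it is enough that one nonempty level set be bounded. Let $G^*$ be the minimum of $G$ and $X^*$ the set of minimizers. The norm $|u|$ is Euclidean. For a symmetric matrix, $\lambda\le B\le\Lambda$ means that its eigenvalues lie in $[\lambda,\Lambda]$.

A *multi-index* is a subset $g$ of $Z=\{1,\dots,n\}$. We write $R^g$ for the space of vectors vanishing outside $g$, and $u_g$ for the orthogonal projection of $u$ on $R^g$. Fix a set $S$ of $t$ nonempty multi-indices, the *blocks*, which cover $Z$ and may overlap. An *ordering* is a sequence $\{g_p\}$ in $S$. It is *free* if every $i\in Z$ belongs to infinitely many $g_p$.

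Let $\mathcal F$ be the family of all unions of blocks, including the empty set. For $I\in\mathcal F$, let $k(I)$ be the greatest length $k$ of a chain $\emptyset=I_0\subsetneq\dots\subsetneq I_k=I$ in $\mathcal F$. Put $m=k(Z)$, so that $m\le\min(t,n)$. If $g\in S$ and $g\not\subset I$, then $k(I)+1\le k(I\cup g)\le m$.

The *partial minima* of $G$ are

$$
G_I(u)=\min\{G(y)\mid y\in u+R^I\}.
$$

Thus $G_\emptyset=G$ and $G_Z=G^*$. If $y$ attains this minimum, then $r_I(y)=0$, and

$$
G_I(v)\ge G_I(u)+(r(y),v-u)\quad\text{for all } v. \tag{2.2}
$$

Indeed, for $z\in R^I$ convexity gives $G(v+z)\ge G(y)+(r(y),v+z-y)$, and the last term equals $(r(y),v-u)$.

## 3. Relaxation process

We consider the iteration

$$
u^{p+1}=u^p+\omega_p(d_p+e_p),\qquad d_p=-B_p^{-1}r_g(u^p),\qquad g=g_p, \tag{3.1}
$$

where $0\le\omega_p\le2$, the matrix $B_p$ is symmetric and positive definite on $R^g$, and $e_p\in R^g$ is an error. We always assume that for each $b$ there are positive constants $\lambda_b,\Lambda_b$ such that

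$$
\lambda_b\le B_p\le\Lambda_b\quad\text{whenever } u^p\in D(b). \tag{3.2}
$$

The condition on the ordering will be

$$
\sum_{p:\ i\in g_p}\omega_p=\infty\quad\text{for every } i\in Z. \tag{3.3}
$$

When the $\omega_p$ are bounded away from zero, this says exactly that the ordering is free.

Fix $0<\sigma<1$. The amount by which the error-free step fails the usual test of sufficient decrease is

$$
\tau_p=\max\{0,\ G(u^p+\omega_pd_p)-G(u^p)+\sigma\omega_p(d_p,B_pd_p)\}. \tag{3.4}
$$

If the iterates are bounded and $\omega_p\to0$, then $\tau_p\to0$. If $r$ has Lipschitz constant $L$ and $B_p\ge\lambda$, then $\tau_p=0$ for $\omega_p\le2(1-\sigma)\lambda/L$.

In [16], $e_p=0$ and $B_p=A_{gg}(u^p)$ is a principal submatrix of the Hessian $A$. The parameters there satisfy $0<\gamma\le\omega_p\le2\gamma_p-\gamma$, where

$$
\gamma_p=\frac{(d_p,A_{gg}(u^p)d_p)}{\max\{(d_p,A_{gg}(z)d_p)\mid z\in u^p+R^g,\ |z-u^p|\le2|d_p|\}}\le1,
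$$

and $\gamma_p=1$ if $d_p=0$. By Taylor's theorem,

$$
G(u^p+\omega_pd_p)-G(u^p)\le-\omega_p\Big(1-\frac{\omega_p}{2\gamma_p}\Big)(d_p,B_pd_p).
$$

Hence $\tau_p=0$ whenever

$$
0\le\omega_p\le2(1-\sigma)\gamma_p. \tag{3.5}
$$

For $\sigma=\gamma/2$ this interval contains Schechter's.

We measure the errors by their averages within each block:

$$
E_N=\sup\frac{\big|\sum\omega_pe_p\big|}{1+\sum\omega_p},\qquad E_\infty=\lim_{N\to\infty}E_N. \tag{3.6}
$$

Both sums run over those $p$ with $j\le p<l$ and $g_p=g$, and the supremum is over $g\in S$ and $N\le j<l$. The sequence $E_N$ is nonincreasing, and each $E_N$ is subadditive in $\{e_p\}$. Also $E_N\le\sup_{p\ge N}|e_p|$. In particular $E_\infty=0$ if $e_p\to0$, or if each of the series $\sum_{p:\,g_p=g}\omega_pe_p$ converges.

The condition $E_\infty=0$ is a blockwise form of that of Kushner and Clark [10]. For its necessity when all unknowns are corrected together, see [18].

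## 4. Basic Lemmas

We first replace errors which are small on average by errors which are small at every step. The auxiliary recursion is familiar in stochastic approximation; compare [17], [18].

**Lemma 4.1.** *Let $3tE_N\le\zeta<\infty$. There are points $v^p$ and vectors $h_p\in R^{g_p}$, $p\ge N$, such that $v^N=u^N$ and*

$$
v^{p+1}=v^p+\omega_ph_p,\qquad |v^p-u^p|\le\zeta,\qquad |h_p-d_p|\le\zeta/2. \tag{4.1}
$$

*Proof.* For each $g\in S$ set $w^N(g)=0$ and

$$
w^{p+1}(g)=(1-\omega_p/2)\,w^p(g)+\omega_pe_p\quad\text{if } g=g_p,
$$

with $w^{p+1}(g)=w^p(g)$ otherwise. Put

$$
v^p=u^p-\sum_{g\in S}w^p(g),\qquad h_p=d_p+\tfrac12w^p(g_p).
$$

The equation in (4.1) holds, and it remains to show that $|w^p(g)|\le3E_N$.

Relabel as $1,\dots,q$ those steps among $N,\dots,p-1$ which use $g$. We may assume $q\ge1$. Put $\pi_j=\prod_{i=j+1}^q(1-\omega_i/2)$ for $1\le j\le q$, and $\pi_0=0$. Then $\pi_j$ is nondecreasing, $\pi_q=1$, and

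$$
w^p(g)=\sum_{j=1}^q\pi_j\omega_je_j=\sum_{j=1}^q(\pi_j-\pi_{j-1})\sum_{i=j}^q\omega_ie_i.
$$

By (3.6), $|w^p(g)|\le E_N(1+\sum_i\pi_i\omega_i)$. Since $\sum_i\pi_i\omega_i/2=1-\prod_i(1-\omega_i/2)\le1$, the bound follows. ∎

The next two lemmas will be used in two settings, so we state the needed properties of $G$ separately. Let $K$ be a level set of $G$, or all of $R^n$. Let $\theta,\psi$ be nondecreasing functions such that, for $x,y\in K$,

$$
\begin{aligned}
|r(x)-r(y)|&\le\theta(|x-y|),\\
|r(x)-r(y)|&\le\psi\big(G(x)-G(y)-(r(y),x-y)\big).
\end{aligned} \tag{4.2}
$$

Let $\rho$ be a positive function on $(0,\infty)$ such that, for $x,y\in K$, $J\subset Z$ and $a>0$,

$$
x-y\in R^J,\quad G(y)-G(x)\ge a\quad\Longrightarrow\quad|r_J(y)|\ge\rho(a). \tag{4.3}
$$

Let $\lambda,\Lambda,\alpha,\eta,\eta'$, $a_0,\dots,a_m$ and $\ell_0,\dots,\ell_{m-1}$ be positive numbers. Write $\rho_k=\rho(a_{k+1}/2)$, and suppose that for $0\le k<m$

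$$
4a_k\le a_{k+1}, \tag{4.4}
$$

$$
\theta(\ell_k)+\psi(2a_k)+\lambda\eta\le\frac{\lambda\rho_k}{2\Lambda}, \tag{4.5}
$$

$$
2a_k+\eta'\le\tfrac12\alpha\ell_k^2. \tag{4.6}
$$

Consider a step from $v$ to $x=v+\omega h$, where $0\le\omega\le2$, $h\in R^g$ and $g\in S$. We call it *admissible* if $v,x\in K$ and, for some symmetric $B$ on $R^g$ with $\lambda\le B\le\Lambda$,

$$
|h+B^{-1}r_g(v)|\le\eta,\qquad G(x)\le G(v)-\alpha|x-v|^2+\eta'. \tag{4.7}
$$

Such a step may increase $G$. In its place we use

$$
V(u)=\max_{I\in\mathcal F}\,\big(G_I(u)+c_I\big),\qquad a_{k(I)}\le c_I\le2a_{k(I)}. \tag{4.8}
$$

The term $I=\emptyset$ shows that $V\ge G$. A set $I$ is *active* at $u$ if it attains the maximum.

**Lemma 4.2.** *Assume (4.2)–(4.6). There is a $\beta>0$ such that, for every function (4.8) and every admissible step, $V(x)\le V(v)$. If some $I$ with $g\not\subset I$ is active at $x$, then*

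$$
V(x)\le V(v)-\beta\omega. \tag{4.9}
$$

*Proof.* Let $\beta$ be the least of the numbers $\rho_k^2/(2\Lambda)$ and $\alpha\ell_k^2/4$, $0\le k<m$. Let $I$ be active at $x$. If $g\subset I$, then $G_I(x)=G_I(v)$, so that $V(x)=G_I(v)+c_I\le V(v)$.

Suppose that $g\not\subset I$, and put $k=k(I)<m$ and $J=I\cup g$. Let $y$ and $y'$ minimize $G$ on $x+R^I$ and $x+R^J$. Both lie in $K$, because $G(y')\le G(y)\le G(x)$. Comparing the active term of (4.8) with the terms for $\emptyset$ and for $J$, we get

$$
G(x)-G(y)\le2a_k,\qquad G(y)-G(y')\ge a_{k+1}-2a_k\ge a_{k+1}/2.
$$

Let $s=r(y)$. Since $s_I=0$, we have $(s,x-y)=0$ and $|s_g|=|s_J|$. Hence (4.2) and (4.3) give

$$
|r(x)-s|\le\psi(2a_k),\qquad|s_g|\ge\rho_k. \tag{4.10}
$$

First let $|x-v|\le\ell_k$. By (4.2), (4.7), (4.10) and (4.5),

$$
|h+B^{-1}s_g|\le\eta+\frac{\theta(\ell_k)+\psi(2a_k)}{\lambda}\le\frac{\rho_k}{2\Lambda}.
$$

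It follows that

$$
(s,h)\le-\frac{|s_g|^2}{\Lambda}+\frac{|s_g|\rho_k}{2\Lambda}\le-\frac{\rho_k^2}{2\Lambda}\le-\beta.
$$

By (2.2), $V(v)\ge G_I(v)+c_I\ge V(x)-\omega(s,h)$, which gives (4.9).

Now let $|x-v|>\ell_k$. By (4.7) and (4.6),

$$
V(x)\le G(x)+2a_k\le G(v)-\alpha\ell_k^2+\eta'+2a_k\le V(v)-\tfrac12\alpha\ell_k^2.
$$

Since $\omega\le2$, this again gives (4.9). ∎

An ordering might use each block only when it is contained in the active set, so that (4.9) never applies. We deal with this by using two functions (4.8) at once.

**Lemma 4.3.** *Assume (4.2)–(4.6). Along any finite or infinite sequence of admissible steps $v^{p+1}=v^p+\omega_ph_p$, $h_p\in R^{g_p}$, $p\ge N$, we have*

$$
G(v^p)\le G(v^N)+a_m.
$$

*If the sequence is infinite and (3.3) holds, then $G(v^p)\le G^*+a_m$ for all large $p$.*

*Proof.* Let $V_0$ be the function (4.8) with $c_I=a_{k(I)}$ for all $I$. Then $G\le V_0\le G+a_m$, and $V_0(v^p)$ is nonincreasing. This proves the first assertion.

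For the second, choose an $I$ which is active for $V_0$ at $v^p$ for infinitely many $p$. Put $a=a_{k(I)}$ and

$$
V_1=\max(V_0,\ G_I+2a).
$$

This function also has the form (4.8). Both $V_0(v^p)$ and $V_1(v^p)$ are nonincreasing and bounded below, so their difference converges. It equals $a$ infinitely often, and is therefore positive for all large $p$.

Thus $I$ is active for $V_1$ at every $v^p$ from some point on. Summing (4.9) for $V_1$, we obtain

$$
\sum_{p:\ g_p\not\subset I}\omega_p<\infty.
$$

By (3.3) this forces $I=Z$. Hence $V_0(v^p)=G^*+a_m$ for some $p$, and $G(v^q)\le V_0(v^q)\le G^*+a_m$ for all $q\ge p$. ∎

## 5. Uniformly Convex Problems

We begin with the case in which the constants can be written down. Suppose that for some $0<\lambda\le\Lambda$, and all $x,y,p$,

$$
\tfrac\lambda2|x-y|^2\le G(x)-G(y)-(r(y),x-y)\le\tfrac\Lambda2|x-y|^2,\qquad\lambda\le B_p\le\Lambda. \tag{5.1}
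$$

For $B_p=A_{gg}(u^p)$ this holds if $\lambda\le A(u)\le\Lambda$ everywhere. Let $u^*$ be the minimizer, and put

$$
\kappa=\Lambda/\lambda,\qquad C=3t\,\big(32\kappa^2/\sqrt\sigma\,\big)^{m+1}.
$$

**Theorem 5.1.** *Let (5.1) hold, and let $\tau_p=0$ for $p\ge N$. Then for every ordering*

$$
|u^p-u^*|\le\sqrt\kappa\,|u^N-u^*|+CE_N,\qquad p\ge N. \tag{5.2}
$$

*If (3.3) also holds, then*

$$
\limsup_{p\to\infty}|u^p-u^*|\le CE_\infty. \tag{5.3}
$$

*Proof.* Dividing $G$ and the $B_p$ by $\Lambda$ does not change the process, so we take $\Lambda=1$ and $\lambda=1/\kappa$. By [12, Theorem 2.1.5], convexity and the upper bound in (5.1) imply (4.2) on $K=R^n$, with $\theta(\ell)=\ell$ and $\psi(a)=\sqrt{2a}$. The lower bound gives $G(y)-G(x)\le|r_J(y)|^2/(2\lambda)$ for $x-y\in R^J$. Thus (4.3) holds with $\rho(a)=\sqrt{2\lambda a}$.

Assume $E_N<\infty$, take $\zeta>3tE_N$, and apply Lemma 4.1. Put

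$$
\alpha=\sigma\lambda/8\le1/8,\qquad\eta=2\zeta/\lambda,\qquad\eta'=2\zeta^2/\alpha.
$$

We verify (4.7), omitting the index $p$. Its first part follows from $|h+B^{-1}r_g(v)|\le\zeta/2+\zeta/\lambda$.

For the second part put $\Delta=\omega d$ and $z=\omega(h-d)$, so that $|z|\le\omega\zeta/2\le\zeta$. Since $\omega\le2$, we have $\sigma\omega(d,Bd)\ge4\alpha|\Delta|^2$. Integration along parallel segments, together with $\tau=0$, gives

$$
G(v+\Delta)-G(v)\le G(u+\Delta)-G(u)+\zeta|\Delta|\le-4\alpha|\Delta|^2+\zeta|\Delta|.
$$

Moreover $z\in R^g$ and $|r_g(u)|\le|d|$, so

$$
G(v+\Delta+z)-G(v+\Delta)\le(|d|+\zeta+|\Delta|)\,|z|+\tfrac12|z|^2\le2\zeta|\Delta|+2\zeta^2.
$$

We add these inequalities and use

$$
3\zeta|\Delta|\le2\alpha|\Delta|^2+\frac{9\zeta^2}{8\alpha},\qquad|\omega h|^2\le2|\Delta|^2+2\zeta^2.
$$

The result is

$$
G(v+\omega h)-G(v)\le-\alpha|\omega h|^2+\Big(2+2\alpha+\frac9{8\alpha}\Big)\zeta^2\le-\alpha|\omega h|^2+\eta'.
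$$

Thus every step is admissible.

Now choose

$$
Q=\frac{128}{\alpha\lambda^3}=\frac{1024\kappa^4}{\sigma},\qquad a_k=\frac{9\zeta^2}{8\alpha}Q^k,\qquad\ell_k=\frac{3\zeta}{\alpha}Q^{k/2}.
$$

Condition (4.4) is clear. The right side of (4.5) equals $2\ell_k$, while the terms on the left are at most $\ell_k$, $\ell_k/4$ and $\ell_k/12$. In (4.6), $2a_k=\alpha\ell_k^2/4$ and $\eta'\le\alpha\ell_k^2/4$.

Lemma 4.3 and (5.1) now give

$$
|u^p-u^*|\le\sqrt\kappa\,|u^N-u^*|+\sqrt{2\kappa a_m}+\zeta.
$$

Under (3.3) the first term on the right may be omitted for large $p$. Finally,

$$
\sqrt{2\kappa a_m}+\zeta\le(1+5\kappa/\sqrt\sigma)\,Q^{m/2}\zeta\le Q^{(m+1)/2}\zeta.
$$

Letting $\zeta$ decrease to $3tE_N$ gives (5.2) and, under (3.3), $\limsup|u^p-u^*|\le CE_N$. Since $N$ may be replaced by any larger integer, (5.3) follows. ∎

The exponential growth of $C$ cannot be avoided, even for the Gauss–Seidel method applied to band matrices of bounded condition number.

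**Theorem 5.2.** *Let $n\ge2$, $M\ge1$ and $\varepsilon>0$. There is a positive definite pentadiagonal matrix $A$, of condition number at most $(1+M)^8$, with the following property. For $G(u)=\frac12(u,Au)$, some freely ordered scalar process with $\omega_p=1$, $B_p=a_{jj}$ for $g_p=\{j\}$, and $|e_p|\le\varepsilon$ satisfies*

$$
\limsup|u^p|\ge M^{n-1}\varepsilon.
$$

*Proof.* Let $T_1$ have ones in the positions $(j+1,j)$ with $j$ odd, and zeros elsewhere. Define $T_2$ likewise with $j$ even. Put

$$
L=(1+MT_1)(1+MT_2),\qquad A=LL^T.
$$

Since $T_i^2=0$, both $L$ and $L^{-1}$ have norm at most $(1+M)^2$. The matrix $L$ is unit lower triangular with at most two subdiagonals, and $L_{j,j-1}=M$. Also $a_{11}=1$ and $a_{jj}\ge1$.

In the variables $z=L^Tu$ we have $r=Lz$. A step with index $j$ and error $e$ leaves $z_{j+1},\dots,z_n$ unchanged and replaces $z_j$ by

$$
\Big(1-\frac1{a_{jj}}\Big)z_j-\frac1{a_{jj}}\sum_{k<j}L_{jk}z_k+e. \tag{5.4}
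$$

We claim that, from any point, finitely many steps with indices at most $j$ and errors at most $\varepsilon$ can bring $(z_1,\dots,z_j)$ arbitrarily near any target $(y_1,\dots,y_j)$ with $|y_k|\le M^{k-1}\varepsilon$.

For $j=1$ take $e=y_1$. Let $j>1$ and $\delta>0$. By induction we may bring $(z_1,\dots,z_{j-1})$ so near $(0,\dots,0,-y_j/M)$ that $|y_j+\sum_{k<j}L_{jk}z_k|\le\delta$. This does not change $z_j$. By (5.4), an exact step with index $j$ then replaces $|z_j-y_j|$ by at most

$$
(1-1/a_{jj})\,|z_j-y_j|+\delta/a_{jj}.
$$

Finitely many repetitions give $|z_j-y_j|\le2\delta$. A last use of the induction hypothesis adjusts the first $j-1$ variables, and the claim is proved.

Since $z_n=u_n$, we can bring $u_n$ arbitrarily near $M^{n-1}\varepsilon$. Do this repeatedly with tolerances tending to zero, and insert a complete sweep between repetitions. ∎

In this example $\tau_p=0$ for $\sigma=\frac12$. For scalar processes with $\sigma=\frac12$ and $\kappa\ge2^8$, the best constant in (5.3) therefore lies between $(\kappa^{1/8}-1)^{n-1}$ and $3n(46\kappa^2)^{n+1}$.

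Theorem 5.1 also applies to systems whose Jacobian is not symmetric.

**Corollary 5.1.** *Let (5.1) and (3.3) hold, with $0\le\omega_p\le2(1-\sigma)/\kappa$. Let $F=r+f$, where $f:R^n\to R^n$ has Lipschitz constant $\nu<\lambda/C$. Then $F$ has a unique zero, and the iteration*

$$
u^{p+1}=u^p-\omega_pB_p^{-1}F_{g_p}(u^p)
$$

*converges to it from every starting point.*

*Proof.* The map $F$ is Lipschitz, and $(F(x)-F(y),x-y)\ge(\lambda-\nu)|x-y|^2$. Thus $u\mapsto u-cF(u)$ is a contraction for small $c>0$, and $F$ has a unique zero $x^*$.

The function $G(u)+(f(x^*),u)$ satisfies (5.1) and has its minimum at $x^*$. For this function the iteration has the form (3.1), with $\tau_p=0$ and $|e_p|\le(\nu/\lambda)|u^p-x^*|$.

Let $M_P=\max_{p\le P}|u^p-x^*|$. Apply (5.2) to the process stopped by setting $\omega_p=0$ for $p\ge P$. This gives

$$
M_P\le\sqrt\kappa\,|u^0-x^*|+(C\nu/\lambda)M_P,
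$$

so the iterates are bounded. By (5.3), the finite number $\limsup|u^p-x^*|$ is at most $C\nu/\lambda<1$ times itself. It is therefore zero. ∎

## 6. Free Orderings for General Convex Problems

We now drop (5.1). The function $G$ may be arbitrarily flat, its minimizer need not be unique, and its gradient need only be continuous.

**Theorem 6.1.** *Let $G\in C^1(R^n)$ be convex, and let (2.1) and (3.2) hold. Given $b\ge G^*$ and $0<\delta\le1$, there is an $\varepsilon>0$, depending only on $G,S,b,\delta,\sigma,\lambda_{b+1},\Lambda_{b+1}$, with the following property. If*

$$
G(u^N)\le b,\qquad E_N\le\varepsilon,\qquad\sup_{p\ge N}\tau_p\le\varepsilon,
$$

*then $G(u^p)\le G(u^N)+\delta$ for all $p\ge N$. If (3.3) also holds, then $G(u^p)\le G^*+\delta$ for all large $p$.*

*Proof.* Put

$$
\lambda=\lambda_{b+1},\qquad\Lambda=\Lambda_{b+1},\qquad\alpha=\sigma\lambda/2,\qquad M=\max_{D(b+1)}|r|/\lambda.
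$$

Let $K$ be a level set containing all points within distance $2M+3$ of $D(b+1)$. It is compact and convex. Let $R$ be its diameter and let $M_1=\max_K|r|$, which is a Lipschitz constant for $G$ on $K$.

For $x,y\in K$ with $x-y\in R^J$, convexity gives $G(y)-G(x)\le R\,|r_J(y)|$. Thus (4.3) holds with $\rho(a)=a/R$.

Let $\theta(\ell)$ be the maximum of $|r(x)-r(y)|$ over $x,y\in K$ with $|x-y|\le\ell$. Let $\psi(a)$ be its maximum over $x,y\in K$ with $G(x)-G(y)-(r(y),x-y)\le a$. Then (4.2) holds, and $\theta(\ell)\to0$ as $\ell\to0$ by uniform continuity.

Also $\psi(a)\to0$ as $a\to0$. Otherwise compactness would give $x,y$ with $r(x)\ne r(y)$ and $G(x)-G(y)-(r(y),x-y)=0$. But then $x$ minimizes $G(\cdot)-(r(y),\cdot)$ on $R^n$, which implies $r(x)=r(y)$.

Set $a_m=\delta/2$ and choose the other constants in descending order. Given $a_{k+1}$, take $\ell_k>0$ with $\theta(\ell_k)<\lambda\rho_k/(2\Lambda)$. Then take $a_k>0$ so small that (4.4) holds, and that (4.5) and (4.6) hold strictly with $\eta=\eta'=0$. After all $m$ stages, choose $\eta,\eta'>0$ so that these finitely many inequalities persist.

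Apply Lemma 4.1 with $\zeta=3t\varepsilon$, where $\varepsilon$ is small enough that $\zeta\le1$. Suppose that $u^p\in D(b+1)$. Then

$$
|d_p|\le M,\qquad|v^{p+1}-(u^p+\omega_pd_p)|\le2\zeta.
$$

Hence $v^p$, $u^p+\omega_pd_p$, $v^{p+1}$ and $u^{p+1}$ all lie in $K$, and

$$
|h_p+B_p^{-1}r_{g_p}(v^p)|\le\zeta/2+\theta(\zeta)/\lambda. \tag{6.1}
$$

By (3.4), $G(u^p+\omega_pd_p)-G(u^p)\le-\alpha|\omega_pd_p|^2+\varepsilon$. Since $|\omega_ph_p|^2\le|\omega_pd_p|^2+(4M+1)\zeta$, it follows that

$$
G(v^{p+1})-G(v^p)+\alpha|\omega_ph_p|^2\le\varepsilon+\big(3M_1+\alpha(4M+1)\big)\zeta. \tag{6.2}
$$

Fix $\varepsilon$ so small that the right sides of (6.1) and (6.2) are at most $\eta$ and $\eta'$, and that $M_1\zeta\le\delta/2$. Then the step from $v^p$ to $v^{p+1}$ is admissible whenever $u^p\in D(b+1)$.

If $u^N,\dots,u^p\in D(b+1)$, Lemma 4.3 gives

$$
G(u^{p+1})\le G(v^{p+1})+\delta/2\le G(u^N)+\delta\le b+1.
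$$

By induction all the steps are admissible, and the first assertion holds. Under (3.3), the same lemma gives $G(u^p)\le G(v^p)+\delta/2\le G^*+\delta$ for all large $p$. ∎

**Theorem 6.2.** *Let $G\in C^1(R^n)$ be convex, and let (2.1), (3.2) and (3.3) hold. Consider the conditions*

*(a) $\{u^p\}$ has a bounded subsequence;*

*(b) $\tau_p\to0$;*

*(c) $E_\infty=0$.*

*Together they imply that $G(u^p)\to G^*$ and $\operatorname{dist}(u^p,X^*)\to0$. Condition (a) holds whenever $E_0$ and $\sup\tau_p$ are at most the number $\varepsilon$ of Theorem 6.1 for $b=G(u^0)$, $\delta=1$.*

*If the blocks are disjoint and $G$ has a unique minimizer $u^*$, then $u^p\to u^*$ if and only if (a), (b) and (c) hold.*

*Proof.* By (a) there is a $b$ such that $G(u^N)\le b$ for infinitely many $N$. Given $0<\delta\le1$, conditions (b) and (c) allow us to choose such an $N$ to which Theorem 6.1 applies. Thus $G(u^p)\le G^*+\delta$ for all large $p$. Hence $G(u^p)\to G^*$, and by (2.1) the distance to $X^*$ tends to zero. The statement about (a) is the first assertion of Theorem 6.1 with $N=0$.

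Conversely, let the blocks be disjoint and let $u^p\to u^*$. Then (a) holds. By (3.2), $d_p\to0$ and the $B_p$ are bounded, which gives (b). For the sums in (3.6), disjointness gives

$$
\sum\omega_pe_p=(u^l-u^j)_g-\sum\omega_pd_p.
$$

Therefore

$$
E_N\le\sup_{j,l\ge N}|u^l-u^j|+\sup_{p\ge N}|d_p|\to0,
$$

which is (c). ∎

**Corollary 6.1.** *Let $G\in C^2(R^n)$ be convex and satisfy (2.1), and let $A_{gg}(u)$ be positive definite for all $u$ and all $g\in S$. Let $B_p=A_{g_pg_p}(u^p)$, and let (3.3) and (3.5) hold. There is an $\varepsilon>0$, depending only on $G,S,\sigma$ and $G(u^0)$, such that*

$$
\sup_p|e_p|\le\varepsilon,\quad e_p\to0\quad\Longrightarrow\quad\operatorname{dist}(u^p,X^*)\to0.
$$

*Proof.* Compactness gives (3.2), with constants depending only on $G,S,b$. Moreover $\tau_p=0$, $E_0\le\varepsilon$ and $E_\infty=0$. Apply Theorem 6.2. ∎

Theorem 7.1 of [16] is the case in which $e_p=0$, the whole Hessian is positive definite, and $\gamma\le\omega_p\le2\gamma_p-\gamma$.

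## 7. Random Errors

The preceding theorems can be applied to each sample path of a random process, so the ordering may depend on the past in any way.

Let $u^0$ be fixed, and let $\{\mathcal B_p\}$ be increasing $\sigma$-fields such that $g_p,\omega_p,B_p$ are $\mathcal B_p$-measurable. Let $e_p=\bar e_p+\xi_p$, where both terms are $\mathcal B_{p+1}$-measurable and $\xi_p$ is square integrable. Suppose that, almost surely,

$$
\bar e_p\to0,\qquad\mathbb E(\xi_p\mid\mathcal B_p)=0,\qquad\sum_p\omega_p^2\,\mathbb E(|\xi_p|^2\mid\mathcal B_p)<\infty. \tag{7.1}
$$

**Theorem 7.1.** *Let $G\in C^1(R^n)$ be convex and satisfy (2.1), and let $\lambda\le B_p\le\Lambda$ with fixed positive constants. Suppose that (3.3), (7.1) and $\omega_p\to0$ hold almost surely. Then $\operatorname{dist}(u^p,X^*)\to0$ almost surely in each of the following cases:*

*(a) the iterates are almost surely bounded;*

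*(b) (5.1) holds;*

*(c) $r$ is Lipschitz on $R^n$ and $\bar e_p=0$ for all $p$.*

*Proof.* A square integrable martingale converges almost surely when the sum of its conditional variances is almost surely finite. Thus each series $\sum_{p:\,g_p=g}\omega_p\xi_p$ converges, and $E_\infty=0$ almost surely.

In case (a), $\tau_p\to0$ and Theorem 6.2 applies. In cases (b) and (c), $r$ has a Lipschitz constant $L$, so $\tau_p=0$ for all large $p$. Case (b) now follows from (5.3).

In case (c), the nonnegative variables $X_p=G(u^p)-G^*$ satisfy

$$
\mathbb E(X_{p+1}\mid\mathcal B_p)\le X_p+Y_p,\qquad Y_p=\tau_p+\tfrac12L\omega_p^2\,\mathbb E(|\xi_p|^2\mid\mathcal B_p).
$$

By the theorem of Robbins and Siegmund [15], such an inequality for nonnegative adapted sequences, with $\sum Y_p<\infty$ almost surely, implies that $X_p$ has a finite limit almost surely. By (2.1) we are in case (a). ∎

For example, let $\omega_p=1/n_p$, where $n_p$ counts the steps $q\le p$ with $g_q=g_p$. Then $\sum\omega_p^2\le t\pi^2/6$, so the last condition in (7.1) holds for bounded conditional variances. Condition (3.3) says only that the ordering is free. No relation between the frequencies of the blocks is required.

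## 8. Remarks

i) Condition (3.3) cannot be omitted. Take $G=\frac12|u|^2$, $B_p=1$, $e_p=0$ and $\omega_p\le\frac12$. If the sum in (3.3) is finite for some $i$ with $u_i^0\ne0$, then $u_i^p$ tends to $u_i^0\prod_{p:\,i\in g_p}(1-\omega_p)\ne0$.

ii) Condition (a) of Theorem 6.2 does not follow from (b) and (c). Take $n=1$, $G=\exp(u^2)$, $B_p=G''(u^p)$, $\omega_p=1$ and $u^0>0$. Then $d_p=-u^p/(1+2(u^p)^2)$, and $\tau_p=0$ for $\sigma=\frac12$. With $e_p=-2d_p$, the iterates increase to infinity while $e_p\to0$.

iii) If the minimizer is not unique, the iterates in Theorem 6.2 need not converge to a point. Take $n=1$, $X^*=[-1,1]$ and $B_p=\omega_p=1$. The sequence $u^p=\sin\log(p+1)$ satisfies (3.1) with $d_p=0$ and $e_p\to0$.

iv) Some restriction on $f$ is needed in Corollary 5.1, even if $\omega_p\to0$. Let $F(u)=(u_1+2u_2,\ u_2-2u_1)$. Every solution of $u'=-F(u)$ decays exponentially. With $B_p=1$ and $\omega_p=1/n_p$, however, long runs on a single index reproduce the substitutions $u_1\leftarrow-2u_2$ and $u_2\leftarrow2u_1$ to any accuracy. Alternating such runs from a point with $u_2\ne0$ gives a free ordering with unbounded iterates. Thus the frequency assumptions of [5] and [19] cannot simply be deleted for general systems.

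v) The test (3.4) may be made with the correction actually computed. Let $\tilde\tau_p$ be defined by (3.4) with $d_p+e_p$ in place of $d_p$. Suppose that the iterates are bounded and $E_\infty=0$. Then $\omega_p|e_p|\le3E_p\to0$, and

$$
(d_p+e_p,B_p(d_p+e_p))\ge(d_p,B_pd_p)+2(e_p,B_pd_p).
$$

Hence $\tau_p\le\tilde\tau_p+o(1)$, and $\tilde\tau_p\to0$ implies condition (b) of Theorem 6.2.

## REFERENCES

[1] R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, Linear Algebra Appl. 120 (1989), 165–175.

[2] R. Aharoni, P. Duchet, and B. Wajnryb, Successive projections on hyperplanes, J. Math. Anal. Appl. 103 (1984), 134–138.

[3] E. A. Asarin, V. S. Kozyakin, M. A. Krasnosel'skii, and N. A. Kuznetsov, Stability analysis of desynchronized discrete event systems (in Russian), Nauka, Moscow, 1992.

[4] H. H. Bauschke and T. T. Tung, Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544, 2026.

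[5] V. S. Borkar, Asynchronous stochastic approximations, SIAM J. Control Optim. 36 (1998), 840–851.

[6] M. E. Brewster and R. Kannan, Varying relaxation parameters in nonlinear successive overrelaxation, Computing 34 (1985), 81–85.

[7] C. S. Güntürk and N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516, 2019.

[8] K. C. Kiwiel, Free-steering relaxation methods for problems with strictly convex costs and linear constraints, Math. Oper. Res. 22 (1997), 326–349.

[9] V. S. Kozyakin, On the stability of linear desynchronized systems with asymmetric matrices, Autom. Remote Control 52 (1991), 928–933.

[10] H. J. Kushner and D. S. Clark, Stochastic approximation methods for constrained and unconstrained systems, Springer, New York, 1978.

[11] R. Meshulam, On products of projections, Discrete Math. 154 (1996), 307–310.

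[12] Yu. Nesterov, Introductory lectures on convex optimization, Kluwer, Boston, 2004.

[13] A. M. Ostrowski, On the linear iteration procedures for symmetric matrices, Rend. Mat. Appl. 14 (1954), 140–163.

[14] D. Reem and Y. Censor, On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797, 2026.

[15] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, Optimizing Methods in Statistics, Academic Press, New York, 1971, 233–257.

[16] S. Schechter, Relaxation methods for convex problems, Technical Report CS 88, Stanford University, 1968; SIAM J. Numer. Anal. 5 (1968), 601–612. Theorem numbers refer to the report.

[17] J. N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, Machine Learning 16 (1994), 185–202.

[18] I-J. Wang, E. K. P. Chong, and S. R. Kulkarni, Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms, Adv. in Appl. Probab. 28 (1996), 784–801.

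[19] H. Yu, Y. Wan, and R. S. Sutton, Asynchronous stochastic approximation with applications to average-reward reinforcement learning, arXiv:2409.03915.
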